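# THE VALUE OF HISTORY: A SHARP TWO-THIRDS LAW FOR ADAPTIVE RELEASE SPACES UNDER CLIENT-LEVEL DIFFERENTIAL PRIVACY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A server running private federated learning can use its earlier noisy aggregates to decide which directions to release next. We determine, up to logarithmic factors, how much this history can be worth for private aggregation. Let client vectors range over any symmetric convex body in the unit ball. If the best history-free linear Gaussian mechanism has mean squared error $r^2$, then every adaptive one has error at least about $r^3$, whatever its number of rounds, selection rule and decoder. With $N$ clients and $\rho$-concentrated differential privacy, the gain also never exceeds about $(N^2\rho)^{1/6}$. Both limits are attained by a two-round protocol that selects shared blocks by their noise-corrected energy. Its advantage holds against every history-free schedule of masks, sketches, shifts and clipping. Privacy alone does not imply the law, since general private mechanisms can reach $r^4$. The proof rests on a coupling that aligns many independent high-dimensional vectors with a single Gaussian vector.

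## 1 INTRODUCTION

Under client-level differential privacy (DP), a federated server sees client updates only through noisy averages. Each direction it measures costs privacy and adds noise. The choice of directions is therefore a basic design decision.

Existing methods make this choice in three ways. **Random release spaces** use masks or sketches drawn independently of the data (Hu et al., 2024; Li et al., 2025). **Optimized release spaces** fit the noise covariance to the public set of possible inputs (Nikolov et al., 2013; Li et al., 2015). **History-driven release spaces** use earlier private outputs. A recent example is FedEASE (Anonymous, 2027), which scores public blocks by the noise-corrected energy of past aggregates and selects shared blocks before the next updates are formed.

FedEASE reports gains from adaptation, but its convergence bound does not compare adaptive and history-free selection. Three questions remain. First, can history provably beat the *best* history-free design, with optimal postprocessing? Second, how large can the gain be? Third, can history recover everything that a general private mechanism achieves?

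We answer all three for the task of estimating the mean of the client vectors. Table 1 summarizes the answers.

**Table 1:** Smallest possible mean squared error, up to logarithms, on a domain in the unit ball where history-free allocation has error $r^2$. Here $\Lambda=N^2\rho/2$.

| Mechanisms | Smallest possible error | Attained for | Largest gain |
|---|---|---|---|
| History-free allocation | $r^2$ | | $1$ |
| History-driven allocation | $r^3$ | $r\ge\Lambda^{-1/6}$ | $\Lambda^{1/6}$ |
| All $\rho$-zCDP mechanisms | $r^4$ | $r\ge\Lambda^{-1/8}$ | at least $\Lambda^{1/4}$ |

Our contributions are the following.

• We prove a two-thirds law for every symmetric convex domain. Up to logarithms, the history-free error is at most the adaptive error to the power $2/3$, and at most $\Lambda^{1/6}$ times the adaptive error (Theorem 5.1). In terms of $(\varepsilon,\delta)$-DP, the latter factor is about $(N\varepsilon)^{1/3}$.

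• We show that two rounds of shared block selection attain both bounds. The selection uses the energy statistic of FedEASE. The matching history-free lower bound allows clipping and client sampling (Theorem 5.2).

• We show that history cannot replace nonlinear encoding at the clients (Theorem 5.3). It gives no gain on a Euclidean ball, and near-uniform selection forfeits the gain of Theorem 5.2 (Proposition 5.4).

## 2 Related Work

### 2.1 Sparse and Low-Dimensional Private Release

Sparsification and sketching reduce the number of perturbed coordinates (Cheng et al., 2022; Hu et al., 2024; Li et al., 2025). FedEASE adds feedback from released aggregates. These works analyze particular algorithms. Dagan et al. (2024) and Gaucher et al. (2026) study the cost of not knowing the covariance of Gaussian data. In our setting the domain is public, so a history-free design already knows its whole geometry. Any gain must come from learning about the mean.

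### 2.2 Optimal Gaussian Mechanisms

Nikolov et al. (2013) and Nikolov (2015) show that a fixed linear Gaussian mechanism followed by projection is competitive with all private mechanisms on a finite universe $\mathcal U$. The ratio in mean squared error contains a factor $\sqrt{\log|\mathcal U|}$, which can be of order $\sqrt d$ for a discretized convex body. Błasiok et al. (2019) use a nonlinear chaining encoder whose sample complexity at error $\alpha$ is within about $1/\alpha$ of optimal. Nikolov and Tang (2024) prove near-optimality of Gaussian noise among unbiased mechanisms. These results do not determine the value of adaptivity for linear releases with biased decoders.

### 2.3 Adaptive Measurement

Under an energy budget, adaptivity gains at most a logarithmic factor in estimating sparse vectors (Arias-Castro et al., 2013). Screening and then remeasuring is the idea of distilled sensing (Haupt et al., 2011). Heinrich (2024) uses mixed-norm balls to separate adaptive from nonadaptive randomized algorithms. Our construction borrows both ideas. Privacy adds a constraint that these models lack: one body determines both the possible signals and the permitted measurements. This constraint produces the exponent $2/3$.

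## 3 Preliminaries

### 3.1 Federated Aggregation

A *domain* is a convex body $\mathcal X=-\mathcal X$ in the Euclidean unit ball of $\mathbb R^d$, with associated norm $\|\cdot\|_{\mathcal X}$. Each of $N$ clients holds a vector $x_i\in\mathcal X$, and the server estimates $\mu=N^{-1}\sum_i x_i$. The *risk* of an estimate is the supremum of $\mathbb E\|\hat\mu-\mu\|^2$ over datasets. For losses $F_i(w)=\frac12\|w-x_i\|^2$, this is the expected squared gradient norm of the global objective at $\hat\mu$.

Unmarked norms are Euclidean. The symbols $\lesssim$, $\gtrsim$ and $C$ involve only absolute constants.

### 3.2 Allocation Protocols

**Definition 3.1 (Allocation Protocol).** In each of finitely many rounds, the server chooses a matrix $A_t\succeq0$ using public randomness and earlier releases. It then receives

$$y_t=A_t^{1/2}\mu+g_t,\qquad g_t\sim\mathcal N(0,I_d). \tag{1}$$

The protocol has *budget* $\Lambda$ if, along every history, the total precision $A=\sum_tA_t$ belongs to

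$$\mathcal A_\Lambda=\{A\succeq0:\ x^\top Ax\le\Lambda\ \text{ for all }x\in\mathcal X\}. \tag{2}$$

The estimate is any function of the transcript $\mathcal T$. The protocol is *history-free* if the $A_t$ depend only on the public randomness.

The range of $A_t$ is the shared release space. Write $\mathrm{Ada}(\mathcal X,\Lambda)$ for the infimum of the risk over all allocation protocols, and $\mathrm{Fix}(\mathcal X,\Lambda)$ for the infimum over history-free ones. Neither depends on $N$ once $\Lambda$ is given.

### 3.3 Privacy and Threat Model

The observer sees the noisy aggregates, and adjacent datasets differ in one client. A mechanism is $\rho$-zCDP if its Rényi divergence of each order $\gamma>1$ on adjacent datasets is at most $\gamma\rho$ (Bun & Steinke, 2016).

A protocol with budget $\Lambda$ is $\rho$-zCDP for $\rho=2\Lambda/N^2$. Indeed, let $\mathcal L$ be the likelihood ratio between two means with difference $\Delta$. Then $\mathcal L^\gamma\exp(-\gamma(\gamma-1)\Delta^\top A\Delta/2)$ has expectation one under the second law, and adjacency gives $\Delta^\top A\Delta\le4\Lambda/N^2$. This is a form of individual accounting (Feldman & Zrnic, 2021). We write $\mathrm{Opt}$ for the infimum of the risk over all $\rho$-zCDP mechanisms.

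Consider FedEASE on the quadratic losses above, with thresholds that no point of $\mathcal X$ exceeds. When all clients hold the same vector, client sampling has no effect, and each round has the form (1). With $K$ participants and noise multipliers $\sigma_t$, its risk is therefore at least $\mathrm{Ada}(\mathcal X,\sum_tK^2/(4\sigma_t^2))$.

Our separation holds against a larger history-free class.

**Definition 3.2 (History-Free Clipped Schedule).** Matrices $M_t$, shifts $c_t$, cohorts $\mathcal S_t$ and budgets $\Lambda_t$ with $\sum_t\Lambda_t\le\Lambda$ are drawn in advance, independently of the data. Round $t$ releases

$$\frac1{|\mathcal S_t|}\sum_{i\in\mathcal S_t}\mathrm{clip}(M_tx_i+c_t)+\mathcal N(0,\Lambda_t^{-1}I),\qquad \mathrm{clip}(y)=\frac y{\max\{1,\|y\|\}}. \tag{3}$$

## 4 Method

### 4.1 A Domain on Which History Matters

Fix a large $\Lambda$ and $\Lambda^{-1/6}\le r\le1$. Split the coordinates into $B=\lceil\Lambda\rceil$ blocks of size

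$$p=\lceil C_1r^2\Lambda\log^2(e/r)\rceil,\qquad d=pB, \tag{4}$$

where $C_1$ is a large constant. Write $u_j$ for block $j$ of a vector $u$. Let $\mathcal Z$ be a typical sample of $O(d^4)$ points from $\mathcal N(0,I_d/d)$, as specified in Appendix A.6. Define

$$\mathcal X_r=\mathrm{conv}(\pm\mathcal Z)+\Big\{u:\sum_j\|u_j\|\le r\Big\}. \tag{5}$$

A client vector is thus a large diffuse component plus a small block-sparse component. The set $\mathcal X_r/3$ is a domain. This rescaling divides all risks by nine, so we work with $\mathcal X_r$.

The diffuse component is easy to estimate, but it sets the sensitivity of any wide release. On a few blocks its norm is negligible. The server can therefore measure those blocks with far less noise, once it knows which ones to measure.

### 4.2 Two-Round Shared Allocation

**Algorithm 1**

1. Use $A_1=(\Lambda/18)I$ to obtain $Y=\mu+\nu g$, where $\nu^2=18/\Lambda$ and $g\sim\mathcal N(0,I_d)$.
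2. Compute the scores $S_j=\|Y_j\|^2-p\nu^2$. Let $P$ project onto the $L=\lceil1/r\rceil$ blocks with the largest scores.
3. Use $A_2=\Lambda P/(6r^2)$ to obtain the unbiased estimate $\hat u$ of $P\mu$.
4. Let $\hat z$ be the Euclidean projection of $Y$ onto $\mathrm{conv}(\pm\mathcal Z)$. Return $\hat z+\hat u$.

The score in step 2 is the noise-corrected block energy of FedEASE.

## 5 Theoretical Analysis

### 5.1 The Limit of History

**Theorem 5.1 (Two-Thirds Law).** *For every domain $\mathcal X\subset\mathbb R^d$ and every $\Lambda\ge2$,*

$$\mathrm{Fix}(\mathcal X,\Lambda)\ \le\ C\log^2(d\Lambda)\,\min\Big\{\mathrm{Ada}(\mathcal X,\Lambda)^{2/3},\ \Lambda^{1/6}\,\mathrm{Ada}(\mathcal X,\Lambda)\Big\}. \tag{6}$$

The proof starts from a prior of variance $v\approx\mathrm{Fix}$ that no fixed allocation resolves. It then turns this prior into one that defeats adaptive protocols. Put $b\approx v^{-1/2}$, and consider where the unresolved variance lies.

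If it lies mostly in about $b\Lambda v$ dimensions, the domain essentially contains a hard Gaussian prior, against which history is useless. Otherwise we average $b$ independent draws. A coupling shows that the average takes about $b\Lambda v$ nats to describe, while the transcript carries only about $\Lambda/b$. In both cases the adaptive risk is at least about $v/b=v^{3/2}$. Appendices A.2–A.5 give the proof.

### 5.2 Two Rounds Attain the Limit

**Theorem 5.2 (Separation).** *Let $\Lambda$ be sufficiently large and $\Lambda^{-1/6}\le r\le1$. On $\mathcal X_r$, whose dimension is at most $\Lambda^3$:*

*(a) Algorithm 1 has budget $\Lambda$ and risk $\lesssim r^3\log^2\Lambda$.*

*(b) Every history-free clipped schedule with cohorts of size at least $1/r$ has risk $\gtrsim r^2$, with any decoder. In particular, $\mathrm{Fix}\gtrsim r^2$.*

This matches the first term of (6). Taking $r=\Lambda^{-1/6}$ and shrinking the domain matches the second term at every smaller error level. Over domains of dimension at most $\Lambda^3$, we obtain

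$$\frac{\Lambda^{1/6}}{\log^2\Lambda}\ \lesssim\ \sup_{\mathcal X}\frac{\mathrm{Fix}(\mathcal X,\Lambda)}{\mathrm{Ada}(\mathcal X,\Lambda)}\ \lesssim\ \Lambda^{1/6}\log^2\Lambda. \tag{7}$$

Thus coordinate blocks and one use of feedback already realize the largest gain available to arbitrary subspaces and unlimited feedback. Appendix A.6 gives the proof.

### 5.3 What History Cannot Replace

**Theorem 5.3 (General Private Mechanisms).** *Let $\Lambda\ge2$ and $\rho=2\Lambda/N^2\le1$. Every domain satisfies $\mathrm{Fix}\lesssim\mathrm{Opt}^{1/2}$. For each $\Lambda^{-1/8}\le r\le1$, some domain has $\mathrm{Ada}\gtrsim r^2$ and $\mathrm{Opt}\lesssim r^4\sqrt{\log\Lambda}$.*

The first statement is a standard information argument, close to the packing bounds of Błasiok et al. (2019). It applies in particular to adaptive $\rho$-zCDP protocols that clip. The second statement shows that Theorem 5.1 cannot follow from privacy alone.

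**Proposition 5.4 (Two Cases with No Gain).**

*(a) On the Euclidean unit ball, $\mathrm{Ada}=\mathrm{Fix}$.*

*(b) On $\mathcal X_r$, suppose $A_t\in\mathcal A_{\Lambda_t}$ for fixed budgets with sum at most $\Lambda$. Suppose $A_t$ is diagonal with exactly $k$ nonzero entries, all within a factor $e^2$ of each other. If each coordinate is selected with conditional probability at most $ek/d$ given the history, then the risk is $\gtrsim r^2$.*

FedEASE keeps its inclusion probabilities within a factor $e$ of each other. With equal block sizes and inactive clipping, it satisfies the hypotheses of (b). On $\mathcal X_r$ its statistic suffices for the optimal gain, but its selection rule is too close to uniform to collect it. Appendix A.7 proves both results.

## 6 Conclusion

For linear Gaussian releases, history can lower the mean squared error from $r^2$ to $r^3$ and no further. The largest gain is $(N^2\rho)^{1/6}$. Both statements are sharp up to logarithms, and two rounds of shared block selection attain them.

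The results concern worst-case aggregation error. They do not analyze nonconvex training, and the history-free protocol in Theorem 5.1 comes from a minimax argument, with no bound on running time. The exact gain for adaptive protocols with active clipping remains open.

## A Theoretical Proofs

### A.1 Standard Tools

For a bounded random vector $X$ and a matrix $A\succeq0$, put

$$Y_A=A^{1/2}X+g,\qquad \Sigma_A=\mathrm{Cov}(X\mid Y_A),\qquad \bar\Sigma(A)=\int_0^1\mathbb E\Sigma_{tA}\,dt,$$

where $g$ is an independent standard Gaussian vector. For $H\succeq0$, let $\mathrm{tail}_k(H)$ be the sum of all but the $\lfloor k\rfloor$ largest eigenvalues of $H$. We use five known facts.

**(F1) Gaussian observations.** Independent observations with precisions $A$ and $A'$ are equivalent to one observation with precision $A+A'$. Hence $\mathbb E\Sigma_A$ is nonincreasing in the semidefinite order. On positive definite matrices it is continuously differentiable, and its derivative in direction $H$ is $-\mathbb E[\Sigma_AH\Sigma_A]$ (Reeves et al., 2018). Also $I(X;Y_A)=\frac12\mathrm{tr}(A\bar\Sigma(A))$ (Guo et al., 2005).

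**(F2) Innovations.** There is a standard Gaussian vector $Z$, coupled with $X$, such that

$$\mathbb E[XZ^\top]=\bar\Sigma(A)A^{1/2},\qquad I(X;Z)\le I(X;Y_A).$$

To construct it, observe $tA^{1/2}X+W_t$ for $t\in[0,1]$, where $W$ is an independent Brownian motion. Let $a_t$ be the posterior mean of $X$ at time $t$. The vector $Z=W_1+A^{1/2}\int_0^1(X-a_t)\,dt$ is a function of the observed path. It is standard Gaussian by the innovations theorem (Fujisaki et al., 1972). The path up to time $t$ is equivalent to $Y_{tA}$, which gives both claims.

**(F3) Transport.** Let $G$ be standard Gaussian and let $V$ take finitely many values. On an extended probability space there is a standard Gaussian $Z$, independent of $V$, with $\mathbb E\|G-Z\|^2\le2I(G;V)$. This is the inequality of Talagrand (1996), applied to each conditional law. For arbitrary $V$, the Donsker–Varadhan inequality gives

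$$\mathbb E\|\mathbb E[G\mid V]\|^2\le2I(G;V). \tag{8}$$

Inequality (8) also holds when $G$ is a uniform sign vector.

**(F4) Pisier's inequality** (Pisier, 1989, Chapter 2). If $X\in\mathcal X$ is coupled with a standard Gaussian vector $Z$ and $H=\mathbb E[XZ^\top]$, then $(\mathbb E\|HZ\|_{\mathcal X}^2)^{1/2}\le C\log(2d)$.

**(F5) Small balls.** A Gaussian vector $\xi$ with any mean and covariance trace $\tau^2>0$ satisfies $\Pr(\|\xi\|\le s\tau)\le2s$. This follows from $\mathbb Ee^{-a\|\xi\|^2}\le(2a\tau^2)^{-1/2}$ with $a=1/(2s^2\tau^2)$.

We also need a bound on the information in a transcript. The chain rule gives

$$\mathrm{KL}(P_\mu\|P_{\mu'})=\tfrac12\mathbb E_\mu(\mu-\mu')^\top A(\mu-\mu')\le\tfrac\Lambda2\|\mu-\mu'\|_{\mathcal X}^2, \tag{9}$$

where $P_\mu$ is the law of the transcript. If $\mu=\eta\sum_{j\le b}X_j$ with independent $X_j\in\mathcal X$, then

$$I(X_1,\dots,X_b;\mathcal T)\overset{(1)}\le\sum_jI(X_j;\mathcal T\mid X_{-j})\overset{(2)}\le2\Lambda\eta^2b, \tag{10}$$

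where (1) uses independence, and (2) uses (9) and convexity of KL divergence.

### A.2 A Prior That Resists Every Fixed Allocation

Fix a nonzero orthogonal projection $\Pi$ and let $R=\max_{x\in\mathcal X}\|\Pi x\|$. Let $\mathrm{Fix}_\Pi(\Lambda)$ be the optimal history-free risk for estimating $\Pi\mu$.

A protocol with budget $2\Lambda$ can be applied to $\mu/\sqrt2$ using budget $\Lambda$. Therefore

$$\mathrm{Fix}_\Pi(\Lambda)\le2\,\mathrm{Fix}_\Pi(2\Lambda). \tag{11}$$

Take $x\in\mathcal X$ with $\|\Pi x\|=R$. By (9), the means $\pm x/(2\sqrt\Lambda)$ have divergence at most $1/2$. The two-point bound gives

$$\mathrm{Fix}_\Pi(\Lambda)\gtrsim R^2/\Lambda. \tag{12}$$

**Lemma A.1 (Resistant Prior).** *There is a symmetric, finitely supported random vector $X\in\mathcal X$ such that $v=\mathbb E\|\Pi X\|^2$ satisfies*

$$v\ge\mathrm{Fix}_\Pi(\Lambda)/12,\qquad \mathrm{tr}(\Pi\,\mathbb E\Sigma_A)\ge v/6\quad\text{for all }A\in\mathcal A_{4\Lambda}.$$

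*Proof.* First, $\mathrm{Fix}_\Pi$ equals the supremum, over finitely supported priors, of the smallest Bayes risk of a deterministic allocation. On a finite set of means this is the minimax theorem, since public randomness makes the set of risk vectors convex. Estimates may be restricted to $\Pi\mathcal X$. By (9) and Pinsker's inequality, the risk functions are then equicontinuous, so finite nets give the identity on $\mathcal X$.

Write $F=\mathrm{Fix}_\Pi(\Lambda)$. By (11), some finitely supported $X_0$ has Bayes risk at least $F/3$ under every allocation in $\mathcal A_{2\Lambda}$. There are also $A_0\in\mathcal A_\Lambda$ and a finite-valued estimate $\hat X\in\mathcal X$, based on observing $X_0$ with precision $A_0$, such that $\mathbb E\|\Pi(X_0-\hat X)\|^2\le2F$.

Set $X=\epsilon(X_0-\hat X)/2$ for an independent uniform sign $\epsilon$. Then $X\in\mathcal X$ and $v\le F/2$. Reveal $\epsilon$ and the observation used for $\hat X$. Given these, observing $X$ with precision $A\in\mathcal A_{4\Lambda}$ amounts to observing $X_0$ with precision $A/4$. Since $A_0+A/4\in\mathcal A_{2\Lambda}$, the Bayes risk for $\Pi X$ is at least $F/12\ge v/6$. Taking $A=0$ gives $v\ge F/12$. □

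**Lemma A.2 (Balanced Allocation).** *Let $X$ be as in Lemma A.1 and put $\lambda=\Lambda/R^2$. There is a matrix $A_*\succeq\lambda\Pi+\Lambda I$ such that $\bar\Sigma=\bar\Sigma(A_*)$ satisfies*

$$\mathrm{tr}(\Pi\bar\Sigma)\ge v/6,\qquad \|A^{1/2}\bar\Sigma\Pi\|_F^2\le v\quad\text{for all }A\in\mathcal A_\Lambda. \tag{13}$$

*Proof.* The set $\lambda\Pi+\Lambda I+\mathcal A_\Lambda$ is compact, convex and contained in $\mathcal A_{3\Lambda}$. Let $A_*$ minimize

$$\Phi(A)=\int_0^1\frac{\mathrm{tr}(\Pi\,\mathbb E\Sigma_{tA})-v}{t}\,dt$$

over this set. By (F1) and boundedness of $X$, the integral is finite and may be differentiated under the integral sign. Its derivative at $A_*$ in direction $H$ is $-\psi(H)$, where

$$\psi(H)=\int_0^1\mathbb E\,\mathrm{tr}(\Pi\Sigma_{tA_*}H\Sigma_{tA_*}\Pi)\,dt.$$

For $A\in\mathcal A_\Lambda$,

$$\|A^{1/2}\bar\Sigma\Pi\|_F^2\overset{(1)}\le\psi(A)\overset{(2)}\le\psi(\lambda\Pi+\Lambda I+A)\overset{(3)}\le\psi(A_*)\overset{(4)}=v-\mathrm{tr}(\Pi\,\mathbb E\Sigma_{A_*})\le v.$$

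Here (1) is Jensen's inequality, (2) uses $\psi(H)\ge0$ for $H\succeq0$, (3) is first-order optimality, and (4) integrates the derivative in (F1) along $tA_*$. The trace bound follows from Lemma A.1. □

### A.3 Gaussian Priors

Adaptation is known not to help on average under Gaussian priors (Wasilkowski & Woźniakowski, 1984). We use the following version.

**Lemma A.3.** *Let $Z$ be standard Gaussian and suppose $\mathbb E\|HZ\|_{\mathcal X}^2\le1/4$. Then*

$$\mathrm{Ada}(\mathcal X,\Lambda)\ge\frac\beta{64},\qquad \beta=\min_{A\in\mathcal A_\Lambda}\mathrm{tr}\big(H(I+H^\top AH)^{-1}H^\top\big).$$

*Proof.* Equation (1) makes sense for every $\mu\in\mathbb R^d$, so we may run a protocol on $\mu=HZ$. Given the transcript, $Z$ is Gaussian with covariance $(I+H^\top AH)^{-1}$, where $A$ is the realized total precision. By (F5), the squared error is at least $\beta/16$ with probability at least $1/2$. By Markov's inequality, $\Pr(\mu\notin\mathcal X)\le1/4$. Hence $\mathbb E[\|\hat\mu-\mu\|^2\mathbf 1\{\mu\in\mathcal X\}]\ge\beta/64$. □

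### A.4 Aligning Independent Vectors with One Gaussian

The next lemma handles the high-dimensional case. Its polynomial step is the device used to isolate the linear part in proofs of Pisier's inequality.

**Lemma A.4 (Simultaneous Alignment).** *Let $X$ be symmetric and finitely supported, with $v=\mathbb E\|X\|^2$. Let $\lambda>0$ and $h=\lambda v$, and let $b,m\ge1$ be integers. There are independent copies $X_1,\dots,X_b$ of $X$ and a standard Gaussian vector $G$ such that $I(G;X_1,\dots,X_b)\le bh/2$ and, for every $j$,*

$$\mathbb E\langle G,X_j\rangle\ \ge\ \frac{\sqrt\lambda}{4m}\,\mathrm{tail}_{4bh}\big(\bar\Sigma(\lambda I)\big)-2^{-m}\sqrt{bhv}. \tag{14}$$

*Proof.* Let $(X,Z)$ be the coupling in (F2) for $A=\lambda I$. Then $I(X;Z)\le h/2$, and $H=\mathbb E[XZ^\top]=\sqrt\lambda\,\bar\Sigma(\lambda I)$ is positive semidefinite. Expand $f(z)=\mathbb E[X\mid Z=z]$ into Hermite components, $f=\sum_{i\ge1}f_i$. We have $f_1(z)=Hz$ and $\mathbb E\|f_i(Z)\|^2\le v$.

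Start with $G$ and construct the $X_j$ in order. Suppose $X_{<j}$ have been constructed with $I(G;X_{<j})\le(j-1)h/2$.

**A fresh Gaussian near $G$.** By (F3), there is a standard Gaussian $Z_0$, independent of $X_{<j}$, with $\mathbb E\|G-Z_0\|^2\le bh$. Put $\Gamma=\mathbb E[GZ_0^\top]$. Multiply $Z_0$ by the orthogonal factor in the polar decomposition of $\Gamma$. This makes $\Gamma$ symmetric and positive semidefinite. It does not decrease $\mathrm{tr}\,\Gamma$, so the distance bound still holds. Bessel's inequality gives

$$\|\Gamma-I\|_F^2=\|\mathbb E[(G-Z_0)Z_0^\top]\|_F^2\le bh.$$

Thus at most $4bh$ eigenvalues of $\Gamma$ are below $1/2$.

**Choosing the correlation.** For $|s|\le1/2$, let $Z^{(s)}=sZ_0+\sqrt{1-s^2}\,Z'$, where $Z'$ is a fresh standard Gaussian vector. By Mehler's formula,

$$q(s):=\mathbb E\langle G,f(Z^{(s)})\rangle=\sum_{i\ge1}c_is^i,\qquad c_i=\mathbb E\langle G,f_i(Z_0)\rangle.$$

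The eigenvalue bound gives $c_1=\mathrm{tr}(H\Gamma)\ge\frac12\mathrm{tail}_{4bh}(H)$. For $i\ge2$, orthogonality gives $c_i=\mathbb E\langle G-Z_0,f_i(Z_0)\rangle$, so $|c_i|\le\sqrt{bhv}$.

Let $q_m$ be the truncation of $q$ at degree $m$. On $[-\frac12,\frac12]$ it differs from $q$ by at most $2^{-m}\sqrt{bhv}$. Bernstein's inequality for polynomials gives $|q_m'(0)|\le2m\max_{|s|\le1/2}|q_m(s)|$. Hence some $s$ satisfies

$$|q(s)|\ge\frac{c_1}{2m}-2^{-m}\sqrt{bhv}.$$

**Drawing $X_j$.** Using fresh randomness, draw $X_j$ from the law of $X$ given $Z=Z^{(s)}$, and negate it if $q(s)<0$. Then (14) holds. The vector $Z^{(s)}$ is standard Gaussian and independent of $X_{<j}$. By symmetry of $X$, the vector $X_j$ is therefore a copy of $X$ independent of $X_{<j}$. Finally,

$$I(G;X_j\mid X_{<j})\le I(G,X_{<j};X_j)\le I(Z^{(s)};X_j)\le h/2,$$

which continues the induction. □

### A.5 Proof of Theorem 5.1

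Write $\alpha^2=\mathrm{Ada}(\mathcal X,\Lambda)$. We first show that every $\Pi$, with $R$ as in Appendix A.2, satisfies

$$\mathrm{Fix}_\Pi(\Lambda)\lesssim\log^2(d\Lambda)\,(R\alpha^2)^{2/3}. \tag{15}$$

Take $X,v,\lambda,A_*$ and $\bar\Sigma$ from Lemmas A.1 and A.2. Put

$$h=\lambda v,\qquad m=\lceil C_0\log\Lambda\rceil,\qquad b=\lceil400\,mR/\sqrt v\rceil.$$

By (12), $1\le R/\sqrt v\lesssim\sqrt\Lambda$. A large absolute constant $C_0$ therefore ensures $2^{-m}\sqrt b\le1/(200m)$. Since $\mathrm{tr}(\Pi\bar\Sigma\Pi)\ge v/6$, one of two cases holds.

**Case 1: the top $\lfloor4bh\rfloor$ eigenvalues of $\Pi\bar\Sigma\Pi$ sum to at least $v/12$.** Choose a projection $P\preceq\Pi$ of rank at most $4bh$ with $\mathrm{tr}(\bar\Sigma P)\ge v/12$. By (F2) and (F4), Lemma A.3 applies to

$$H=\bar\Sigma A_*^{1/2}/\kappa,\qquad \kappa=C\log(2d)\ge1.$$

Let $U=\kappa A_*^{-1/2}P$, so that $HU=\bar\Sigma P$. For every $A\in\mathcal A_\Lambda$,

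$$\mathrm{tr}\big(H(I+H^\top AH)^{-1}H^\top\big)\overset{(1)}\ge\frac{(\mathrm{tr}\,HU)^2}{\|U\|_F^2+\|A^{1/2}HU\|_F^2}\overset{(2)}\ge\frac{(v/12)^2}{4\kappa^2bv+v}.$$

Step (1) is Cauchy–Schwarz. Step (2) uses (13) and $PA_*^{-1}P\preceq P(\lambda\Pi+\Lambda I)^{-1}P\preceq P/\lambda$. Hence

$$\alpha^2\gtrsim\frac v{\kappa^2b}. \tag{16}$$

**Case 2: $\mathrm{tail}_{4bh}(\Pi\bar\Sigma\Pi)\ge v/12$.** Apply Lemma A.4 to $\Pi X$ in the range of $\Pi$. The averaged posterior covariance in that lemma is $\Pi\bar\Sigma(\lambda\Pi)\Pi$, which dominates $\Pi\bar\Sigma\Pi$ by (F1). Using fresh randomness, lift the resulting copies of $\Pi X$ to independent copies $X_1,\dots,X_b$ of $X$. Put $\mu=b^{-1}\sum_jX_j\in\mathcal X$. By (14),

$$\mathbb E\langle G,\Pi\mu\rangle\ge\sqrt{hv}\,\Big(\frac1{48m}-\frac1{200m}\Big). \tag{17}$$

Run any allocation protocol on $\mu$, and let $a^2$ be its risk. The posterior mean $M=\mathbb E[\Pi\mu\mid\mathcal T]$ satisfies $\mathbb E\|M\|^2\le v/b$ and $\mathbb E\|\Pi\mu-M\|^2\le a^2$. Then

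$$\begin{aligned}\mathbb E\langle G,\Pi\mu\rangle&\overset{(1)}=\mathbb E\big\langle\mathbb E[G\mid\mathcal T],M\big\rangle+\mathbb E\big\langle\mathbb E[G\mid X_1,\dots,X_b],\Pi\mu-M\big\rangle\\&\overset{(2)}\le\sqrt{4\Lambda/b}\,\sqrt{v/b}+a\sqrt{bh}\\&\overset{(3)}=\sqrt{hv}\,\Big(\frac{2R}{b\sqrt v}+a\sqrt{b/v}\Big).\end{aligned} \tag{18}$$

Step (1) uses conditional independence of $G$ and $\mathcal T$ given the $X_j$. Step (2) uses Cauchy–Schwarz and (8). The two information bounds are $I(G;\mathcal T)\le2\Lambda/b$, from (10), and $I(G;X_1,\dots,X_b)\le bh/2$. Step (3) uses $\Lambda=hR^2/v$.

The choice of $b$ gives $2R/(b\sqrt v)\le1/(200m)$. Comparing (17) and (18) yields $a\sqrt{b/v}\ge1/(100m)$. Hence

$$\alpha^2\gtrsim\frac v{m^2b}. \tag{19}$$

In both cases $\alpha^2\gtrsim v^{3/2}/(R\log^3(d\Lambda))$. Since $\mathrm{Fix}_\Pi(\Lambda)\le12v$, this proves (15). Taking $\Pi=I$ gives the first bound in (6).

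**Reducing the radius.** For the second bound we remove the longest directions of $\mathcal X$. This step is a variant of the spectral argument of Nikolov et al. (2013). We claim that, for each integer $1\le k\le4\sqrt\Lambda$, some subspace $V_k$ of dimension less than $k$ satisfies

$$\max_{x\in\mathcal X}\mathrm{dist}(x,V_k)^2\le128\,\alpha^2\Lambda/k. \tag{20}$$

If $k>d$, take $V_k=\mathbb R^d$. Otherwise choose $x_1,\dots,x_k\in\mathcal X$ whose Gram matrix $Q$ has maximal determinant. Let $\Delta$ be the smallest distance from one of these vectors to the span of the others, and let $V_k$ be that span. By maximality, every point of $\mathcal X$ is within $\Delta$ of $V_k$. The diagonal entries of $Q^{-1}$ are at most $\Delta^{-2}$, so at most $k/2$ eigenvalues of $Q$ are below $\Delta^2/2$.

Run any protocol on $\mu=\eta\sum_i\epsilon_ix_i\in\mathcal X$, with uniform signs $\epsilon_i$ and $\eta=1/(4\sqrt\Lambda)$. By (10), $I(\epsilon;\mathcal T)\le k/8$. By (8), the matrix $V=\mathbb E\,\mathrm{Cov}(\epsilon\mid\mathcal T)\preceq I$ has trace at least $3k/4$. The risk is therefore at least

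$$\eta^2\,\mathrm{tr}(QV)\ge\eta^2\,\frac{\Delta^2}2\Big(\frac{3k}4-\frac k2\Big)=\frac{\Delta^2k}{128\Lambda},$$

which proves (20).

Let $J=\lfloor\log_2(4\sqrt\Lambda)\rfloor$ and $\Delta_j^2=128\alpha^2\Lambda/2^j$. Let $P_j$ project onto $V_1+V_2+V_4+\dots+V_{2^j}$. Then $P_0=0$, the rank of $P_j$ is below $2^{j+1}$, and $\|(P_j-P_{j-1})x\|\le\Delta_{j-1}$ on $\mathcal X$. The fixed allocation

$$\sum_{j=1}^J\frac{\Lambda}{J\Delta_{j-1}^2}\,(P_j-P_{j-1})$$

lies in $\mathcal A_\Lambda$. It gives an unbiased estimate of $P_J\mu$ with error at most $512J^2\alpha^2$.

For $\Pi=I-P_J$ we have $R\le\Delta_J\lesssim\alpha\Lambda^{1/4}$. If $\Pi\ne0$, then (15) gives $\mathrm{Fix}_\Pi(\Lambda)\lesssim\log^2(d\Lambda)\Lambda^{1/6}\alpha^2$. The two history-free estimates together use budget $2\Lambda$. Applying (11) proves the second bound in (6). □

### A.6 Proof of Theorem 5.2

Write $\ell=\log\Lambda$.

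**The diffuse component.** We choose $\mathcal Z$ with two properties.

(i) Every $z\in\mathcal Z$ has $\|z\|\le2$ and $\|z_j\|^2\lesssim\ell/B$ in every block.

(ii) For uniform $z\in\mathcal Z$, every matrix $M\ne0$, every vector $c$ and every $s>0$,

$$\Pr\big(\|Mz+c\|\le s\|M\|_F/\sqrt d\big)\le2s+1/d. \tag{21}$$

Draw $\lceil Cd^4\rceil$ points from $\mathcal N(0,I_d/d)$. Property (i) holds with high probability by Gaussian tail bounds. The events in (21) are sublevel sets of quadratic polynomials, a class of VC dimension $O(d^2)$. With probability at least $3/4$, their empirical probabilities are uniformly within $1/d$ of the Gaussian ones (Vershynin, 2018, Section 8.3). Then (F5) gives (ii).

**Proof of (a).** For $x\in\mathcal X_r$ we have $\|x\|\le3$. For large $\Lambda$ we also have $\|Px\|^2\le2r^2+CL\ell/B\le3r^2$. Each round therefore uses budget at most $\Lambda/2$.

Write $\mu=\bar z+\bar u$ according to (5). The error is the sum of four vectors:

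$$\hat z+\hat u-\mu=(\hat z-\bar z)+(\hat u-P\mu)+P\bar z-(I-P)\bar u.$$

We bound each in turn, using $\Lambda^{-1/2}\le r^3$. Optimality of the projection gives

$$\mathbb E\|\hat z-\bar z\|^2\le\mathbb E\langle Y-\bar z,\hat z-\bar z\rangle\le2\,\mathbb E\max_{z\in\mathcal Z}|\langle\bar u+\nu g,z\rangle|\lesssim\sqrt{\ell/\Lambda}\le r^3\sqrt\ell.$$

Next, $\mathbb E\|\hat u-P\mu\|^2=6r^2Lp/\Lambda\lesssim r^3\ell^2$, and $\|P\bar z\|^2\lesssim L\ell/B\lesssim r^3\ell$.

For the last vector, Gaussian and chi-square tail bounds show that, with probability at least $1-1/\Lambda$,

$$\big|S_j-\|\mu_j\|^2\big|\le\tfrac12\|\mu_j\|^2+C\nu^2\sqrt{p\ell}\qquad\text{for all }j.$$

Some selected block $k$ has $\|\bar u_k\|\le r/L\le r^2$. Every unselected block $j$ has $S_j\le S_k$. On the event above it follows that

$$\|\bar u_j\|^2\lesssim r^4+\ell/B+\sqrt{p\ell}/\Lambda\lesssim r^4\ell^{3/2}.$$

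Since $\sum_j\|\bar u_j\|\le r$, this gives $\|(I-P)\bar u\|^2\lesssim r^3\ell^{3/4}$. The failure event contributes at most $r^2/\Lambda$. The total risk is $\lesssim r^3\ell^2$.

**Proof of (b).** Let $u$ be supported on a uniformly random block, where it equals $r\epsilon/\sqrt p$ for a uniform sign vector $\epsilon$. Then $\mathbb E[uu^\top]=(r^2/d)I$. Give client $i$ the vector $z^i+u$, with independent uniform $z^i\in\mathcal Z$. Reveal the schedule and all $z^i$ to the decoder. Estimating the mean is now equivalent to estimating $u$.

Condition on the schedule and fix a round with $M_t\ne0$. Put

$$\tau=\frac{\|M_t\|_F}{\sqrt d},\qquad s=\frac{\|M_tu\|}\tau,\qquad \zeta_i=\min\Big\{1,\frac{s\tau}{\max\{1,\|M_tz^i+c_t\|\}}\Big\}.$$

Then $\mathbb Es^2=r^2$. The clipping map satisfies $\|\mathrm{clip}(y+w)-\mathrm{clip}(y)\|\le2\|w\|/\max\{1,\|y\|\}$. Adding $u$ therefore changes the contribution of client $i$ by at most $2\zeta_i$.

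Given $u$, the $\zeta_i$ are independent, and (21) gives $\Pr(\zeta_i>a\mid u)\le2s/a+1/d$. Integrating this bound yields

$$\mathbb E[\zeta_i\mid u]\le r+2s\log(1/r)+1/d,\qquad \mathbb E[\zeta_i^2\mid u]\le4s+1/d.$$

Since $|\mathcal S_t|\ge1/r$ and $1/d\le r$,

$$\mathbb E\Big(\frac1{|\mathcal S_t|}\sum_{i\in\mathcal S_t}\zeta_i\Big)^2\lesssim r^2\log^2(e/r)+\frac r{|\mathcal S_t|}\lesssim r^2\log^2(e/r).$$

The information that the decoder has about $u$ is at most the expected divergence from the transcript with $u=0$. Summing over rounds bounds it by $C\Lambda r^2\log^2(e/r)$. This is at most $p/4$ when $C_1$ is large. Even given the block index, (8) then leaves an expected posterior variance of at least $p/2$ for $\epsilon$. The risk is at least $r^2/2$.

A history-free allocation $A$ is equivalent to a clipped schedule with $M=(A/\Lambda)^{1/2}$ and full participation. Since $\mathrm{Fix}$ does not depend on $N$, we may take $N\ge1/r$. Hence $\mathrm{Fix}\ge r^2/2$. □

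### A.7 Proofs of Theorem 5.3 and Proposition 5.4

*Proof of Theorem 5.3.* Take $X$ and $v$ from Lemma A.1 with $\Pi=I$. Give $X$ to $k=\eta N$ clients and zero to the rest. Let $M$ be the output of a $\rho$-zCDP mechanism of risk $a^2$, divided by $\eta$. Group privacy gives $I(X;M)\le\rho k^2=2\Lambda\eta^2$ (Bun & Steinke, 2016). By (F1) and Lemma A.1,

$$\frac{\Lambda v}{12}\le I(X;Y_{\Lambda I})\le I(X;M)+\frac\Lambda2\mathbb E\|X-M\|^2\le2\Lambda\eta^2+\frac{\Lambda a^2}{2\eta^2}.$$

If $v\ge48/N^2$, choose $k=\lfloor N\sqrt{v/48}\rfloor$ to get $a^2\gtrsim v^2$. Otherwise, the two-point bound for a single client gives $a^2\gtrsim\max_{x\in\mathcal X}\|x\|^2/N^2\ge v^2/48$. Thus $\mathrm{Fix}\lesssim\mathrm{Opt}^{1/2}$.

For the example, let $d=\lceil r^2\Lambda\rceil$. Let $\mathcal X$ be the convex hull of the unit $\ell_1$ ball and the Euclidean ball of radius $r$. Every $A\in\mathcal A_\Lambda$ has trace at most $\Lambda d$. Lemma A.3 with $H=rI/(2\sqrt d)$ gives

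$$64\,\mathrm{Ada}\ge\min_{A\in\mathcal A_\Lambda}\mathrm{tr}\Big(\frac{4d}{r^2}I+A\Big)^{-1}\ge\frac d{4d/r^2+\Lambda}\ge\frac{r^2}5.$$

On the other hand, each client can split its vector as $x'+x''$ with $\|x'\|_1\le1$ and $\|x''\|\le r$. Release the two means with precisions $(\Lambda/2)I$ and $(\Lambda/(2r^2))I$. This is $\rho$-zCDP. Project the first estimate onto the $\ell_1$ ball and add the second. The risk is $\lesssim\sqrt{\log(2d)/\Lambda}+r^2d/\Lambda\lesssim r^4\sqrt{\log\Lambda}$. □

*Proof of Proposition 5.4.* (a) On the unit ball, the budget constraint reads $A\preceq\Lambda I$. Append a round with precision $\Lambda I-A$, and let $\xi=\sum_tA_t^{1/2}y_t$. The likelihood ratio against $\mu=0$ is $\exp(\langle\mu,\xi\rangle-\Lambda\|\mu\|^2/2)$. Thus $\xi$ is sufficient. The ratio has mean one for every $\mu$, so $\xi\sim\mathcal N(0,\Lambda I)$ at $\mu=0$, and $\xi\sim\mathcal N(\Lambda\mu,\Lambda I)$ in general. One isotropic release therefore simulates the whole transcript.

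(b) By (21) with $M=A_t^{1/2}$, $c=0$ and $s=1/4$, some $z\in\mathcal Z$ has $z^\top A_tz\ge\mathrm{tr}(A_t)/(16d)$. Hence $\mathrm{tr}A_t\le16d\Lambda_t$, and every entry of $A_t$ is at most $16e^2d\Lambda_t/k$. Given the history, each diagonal entry has expectation at most $16e^3\Lambda_t$.

Give every client the vector $u$ from the proof of Theorem 5.2(b). By (9), $I(u;\mathcal T)\le8e^3\Lambda r^2$, which is at most $p/4$ when $C_1$ is large. As in that proof, the risk is at least $r^2/2$. □
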